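# A short proof of bootstrap validity for confidence sets in 2-Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebert, Spokoiny and Suvorikova showed that the multiplier bootstrap calibrates confidence sets for a Wasserstein barycenter with error of order $n^{-1/2}$, when the observed measures belong to a location-scatter family with commuting covariances. We give a short proof of their theorem. It rests on one lemma: rescaling the norm of a sum by a random factor that a sample average keeps close to one does not spoil the Berry–Esseen rate. The lemma handles both the random total weight and the random critical value. The only outside tools are the Berry–Esseen theorem for convex sets and Hoeffding's inequality. The proof also bounds the unconditional coverage error by $C/\sqrt n$, with no logarithmic factor.

## 1. Introduction

Images, shapes and histograms are often modelled as random probability measures. Their typical form is described by the barycenter of Agueh and Carlier [1], the Fréchet mean for the 2-Wasserstein distance. For an iid sample of measures $\nu_1,\dots,\nu_n$ on $\mathbb R^d$, the population and empirical barycenters are

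$$
\mu^*=\operatorname*{argmin}_{\mu}\ \mathbb E\,W_2^2(\mu,\nu_1),\qquad
\mu_n=\operatorname*{argmin}_{\mu}\ \sum_{i=1}^n W_2^2(\mu,\nu_i).
$$

A confidence ball for $\mu^*$ requires the quantiles of $T_n=\sqrt n\,W_2(\mu_n,\mu^*)$. Building on Spokoiny and Zhilova [18], Ebert, Spokoiny and Suvorikova [9] estimate these quantiles by giving the observations random weights. Their main result, Theorem 3.1 of [9], justifies the procedure when the covariances commute.

The proof in [9] starts from the Berry–Esseen theorem for convex sets. It also needs a tail bound for the weights, Gaussian anti-concentration on convex sets, a deviation bound for quadratic forms, Pinsker's inequality with a Kullback–Leibler estimate, and the matrix Bernstein inequality. Location and scatter are treated separately and then joined by a convolution argument, which takes them to be independent.

Later work has aimed at greater generality. The closest is by Kroshnin, Spokoiny and Suvorikova [14], who allow non-commuting covariances. They combine linearization, Gaussian approximation and a Gaussian comparison theorem, and obtain the rate $n^{-1/2}$ up to a logarithm. Zhilova [19] and Fang and Koike [10] study Euclidean balls in growing dimension, for weighted sums without a random denominator. Coverage is usually derived by trapping the bootstrap quantile between deterministic quantiles on a likely event; see [6, 8] for recent examples. In the present problem that step costs a logarithm.

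The proof below keeps the random errors random. Each is attached to the sum as one extra coordinate. The event that the error matters is then built from three convex sets, and its Gaussian probability takes one line in polar coordinates. This replaces the five additional tools above, apart from one use of Hoeffding's inequality, and no convolution argument is needed.

Several ingredients are old. The Berry–Esseen approach to the bootstrap goes back to Singh [17]. Clearing a random denominator is Fieller's device [11]. Enlarging a sum by further sample moments is standard in Edgeworth theory [5], and reading coverage as near-uniformity of a transformed statistic follows Beran [4]. Chen and Shao [7] and Shao and Zhang [16] use Stein's method to prove logarithm-free bounds for general perturbations of sums. Lemma 1 is a bound of that kind for one special perturbation, and its proof does not use their results.

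Section 2 describes the model and Section 3 states the theorem. Section 4 comments on the separate change point claim of [9]. The conditions and the proof are in Appendix A, and the two quoted results are in Appendix B.

## 2. Wasserstein distance for a commuting location-scatter family

The facts in this section are known [2, 9, 12], and we include their short derivation. Let $\mu_0$ be an absolutely continuous template measure with finite second moment and mean $r_0$. The observation $\nu_i$ is the image of $\mu_0$ under $x\mapsto A_ix+a_i$, where the pairs $(A_i,a_i)$ are iid with $\mathbb EA_i=I$ and $\mathbb Ea_i=0$. In the commuting model, one fixed orthonormal basis diagonalizes the positive definite matrices $A_i$ and the covariance of $\mu_0$. We work in that basis and write this covariance as $\operatorname{diag}(\lambda_0)^2$, with $\lambda_0\in(0,\infty)^d$.

Let $\zeta$ be such that $r_0+\operatorname{diag}(\lambda_0)\zeta\sim\mu_0$. For $\theta=(m,\lambda)\in\mathbb R^d\times[0,\infty)^d$, denote by $\mu[\theta]$ the law of $m+\operatorname{diag}(\lambda)\zeta$. Then

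$$
\nu_i=\mu[\theta_i],\qquad \theta_i=(A_ir_0+a_i,\ A_i\lambda_0),\qquad \mathbb E\theta_i=\theta^*:=(r_0,\lambda_0).
$$

For real random variables $x,y$ with $\operatorname{sd}y>0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E(x-y)^2\ge(\mathbb Ex-\mathbb Ey)^2+(\operatorname{sd}x-\operatorname{sd}y)^2,
$$

with equality exactly when $x$ is a non-decreasing affine function of $y$. Let $\theta(\mu)$ list the coordinate means and standard deviations of a measure $\mu$. Summing over coordinates shows that $W_2(\mu,\mu[\theta])\ge\|\theta(\mu)-\theta\|$ when $\lambda$ has positive entries, with equality exactly when $\mu=\mu[\theta(\mu)]$.

So distances within the family are Euclidean, and barycenters are found by averaging $\theta$. Using a bar for sample means, we obtain

$$
\mu^*=\mu[\theta^*],\qquad \mu_n=\mu[\bar\theta],\qquad T_n=\sqrt n\,\|\bar X\|,\qquad\text{where } X_i=\theta_i-\theta^*. \tag{2.1}
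$$

## 3. Bootstrap procedure for confidence sets

Let $w_1,\dots,w_n$ be iid weights, independent of the data, and write $\mathbb P^\flat$ for probability given the data. The bootstrap statistic is

$$
T_n^\flat=\sqrt n\,\Bigl\|\frac{\sum_i w_iX_i}{\sum_i w_i}-\bar X\Bigr\|. \tag{3.1}
$$

For non-negative weights, Section 2 shows that $T_n^\flat=\sqrt n\,W_2(\mu_n^\flat,\mu_n)$, where $\mu_n^\flat$ is the weighted barycenter. For signed weights we use (3.1) as the definition, as [9] does. If the weights sum to zero, we put $T_n^\flat=0$.

The confidence set at level $1-\alpha$ is $\{\mu:\sqrt n\,W_2(\mu_n,\mu)\le\mathfrak z_n^\flat(\alpha)\}$, where

$$
\mathfrak z_n^\flat(\alpha)=\inf\{z\ge0:\ \mathbb P^\flat(T_n^\flat\ge z)\le\alpha\}. \tag{3.2}
$$

It misses $\mu^*$ exactly when $T_n>\mathfrak z_n^\flat(\alpha)$. Put $F_n(z)=\mathbb P(T_n\le z)$ and $F_n^\flat(z)=\mathbb P^\flat(T_n^\flat\le z)$.

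**Theorem 3.1 (Bootstrap validity for confidence sets).** *Assume conditions (Sm) and (W) of Section A.1. There is a constant $C$, depending only on the constants $K$ and $\kappa$ in those conditions, such that the following holds for all $n\ge1$.*

*(a) For every $\alpha\in(0,1)$,*

$$
\bigl|\mathbb P\bigl(T_n>\mathfrak z_n^\flat(\alpha)\bigr)-\alpha\bigr|\le \frac C{\sqrt n}.
$$

*(b) For every $\mathtt x>0$, with probability at least $1-e^{-\mathtt x}$,*

$$
\sup_{z}\bigl|F_n(z)-F_n^\flat(z)\bigr|+\sup_{0<\alpha<1}\bigl|1-F_n\bigl(\mathfrak z_n^\flat(\alpha)\bigr)-\alpha\bigr|\le C\sqrt{\frac{1+\mathtt x}{n}}.
$$

**Remark 1.** The display in [9, Theorem 3.1] compares $\mathbb P(T_n\le\mathfrak z_n^\flat(\alpha))$ with $\alpha$. This is a misprint for the complementary event, as (3.2) and the last lines of the proof there show.

That statement can be read as a bound on coverage, or as a high-probability bound with the realized quantile held fixed. Parts (a) and (b) prove both readings. Part (b) also makes explicit the dependence on $\mathtt x$, which [9] absorbs into a generic constant. No exceptional event for the weights is needed.

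## 4. Consequences for change point detection

Theorem 4.1 of [9] is a separate claim about two-sample statistics. We do not reprove it, because it fails as stated.

To see this, take a single homogeneous window with two halves of size $h$, and put $S=\sqrt h(\bar\theta_l-\bar\theta_r)$. The test statistic is $\|S\|$. Its bootstrap version in [9] is not recentred, and equals $\|S+S^\flat\|$, where $S^\flat$ is the change in $S$ caused by reweighting. By the conditional central limit theorem and Slutsky's lemma, the conditional law of $S^\flat$ tends in probability to a centred Gaussian law, uniformly over half-spaces. Hence

$$
\mathbb P^\flat\bigl(\|S+S^\flat\|\ge\|S\|\bigr)\ge\mathbb P^\flat\bigl(\langle S,S^\flat\rangle\ge0\bigr)\ge\tfrac12-o_{\mathbb P}(1).
$$

For $\alpha<1/2$, the probability that $\|S\|$ exceeds its bootstrap critical value therefore tends to $0$, and not to $\alpha$.

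Theorem 3.1 does give a valid calibration for one window, since its proof uses only (2.1), (3.1) and the two conditions. Apply it with $n=h$ to the differences $X_i=\theta_i-\theta_{i+h}$. Under homogeneity these are iid and centred, they satisfy (Sm) with constant $\sqrt2K$, and $\sqrt h\,\|\bar X\|=\|S\|$.

## Appendix A. Proofs

### A.1. Conditions

Let $\Sigma=\operatorname{Var}X_1\ne0$. After restricting to the range of $\Sigma$, we may assume that $X_i\in\mathbb R^p$ with $p\le 2d$ and that $\Sigma$ is invertible. Put $Y_i=\Sigma^{-1/2}X_i$.

**(Sm)** $\|Y_i\|\le K$ almost surely.

**(W)** $\mathbb Ew_i=1$, $\operatorname{Var}w_i=1$ and $\mathbb E|w_i-1|^3\le\kappa$.

Both follow from the conditions of [9]. Condition (W) weakens the exponential moment condition $(ED^W_\flat)$, and (Sm) is $(Sm^W_b)$ written for the vectors $X_i$. If $(Sm^W_b)$ is instead imposed on location and scatter separately, with constant $K_0$, then $X_i$ is bounded, so (Sm) still holds for some $K$. When the two parts are independent, as in the proof in [9], one can take $K=\sqrt2K_0$.

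Since $p=\mathbb E\|Y_1\|^2\le K^2$, dependence of a constant on $p$ counts as dependence on $K$.

### A.2. Validity of the bootstrap procedure for confidence sets

For a positive definite $p\times p$ matrix $\Gamma$ and $Z\sim\mathcal N(0,I_p)$, put

$$
G_\Gamma(z)=\mathbb P\bigl(\|\Gamma^{1/2}Z\|\le z\bigr).
$$

This function is continuous, and it increases strictly from $0$ to $1$ on $[0,\infty)$.

**Lemma 1 (Random rescaling).** *Let $(\xi_i,\eta_i)\in\mathbb R^p\times\mathbb R^N$, $i=1,\dots,n$, be independent centred pairs, with arbitrary dependence inside each pair. Put*

$$
S=\frac1{\sqrt n}\sum_i\xi_i,\qquad \rho=\|\bar\eta\|_\infty .
$$

*Suppose that $\Gamma=\operatorname{Var}S$ is invertible and that $\frac1n\sum_i\mathbb E\bigl(\|\Gamma^{-1/2}\xi_i\|^3+\|\eta_i\|_\infty^3\bigr)\le L$. If a random variable $T\ge0$ satisfies*

$$
(1-\rho)T\le\|S\|\le(1+\rho)T\qquad\text{on }\{\rho\le1/2\}, \tag{A.1}
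$$

*then $\sup_z|\mathbb P(T\le z)-G_\Gamma(z)|\le C/\sqrt n$, where $C$ depends only on $p$, $N$ and $L$.*

In the bootstrap world, $\rho$ will be the error of the mean weight. In the real world, it will control the error of the sample covariance.

#### A.2.1. Proof of Lemma 1

By right-continuity it suffices to consider $z>0$. Put

$$
D=\bigl\{(u,v)\in\mathbb R^p\times\mathbb R:\ \bigl|\|u\|-z\bigr|\le z|v|\bigr\}.
$$

Suppose that $\rho\le1/2$. By (A.1), $T\le z<\|S\|$ implies $\|S\|\le(1+\rho)z$, and $\|S\|\le z<T$ implies $\|S\|\ge(1-\rho)z$. In both cases $(S,\rho)\in D$. Therefore

$$
|\mathbb P(T\le z)-G_\Gamma(z)|\le|\mathbb P(\|S\|\le z)-G_\Gamma(z)|+\mathbb P(\rho>\tfrac12)+\sum_{j=1}^N\mathbb P\bigl((S,\bar\eta_j)\in D\bigr).
$$

The first term is at most $C/\sqrt n$ by Theorem B.1. The second is at most $C/n$ by Chebyshev's inequality. It remains to show that $\mathbb P((S,V)\in D)\le C/\sqrt n$ for each coordinate $V=\bar\eta_j$.

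**Step 1: Making the covariance non-degenerate.** Let $V'=V+\bar s$, where $s_1,\dots,s_n$ are fair random signs, independent of each other and of everything else. Given $(S,V)$, symmetry shows that $|V'|\ge|V|$ with probability at least $1/2$. Hence

$$
\mathbb P\bigl((S,V)\in D\bigr)\le2\,\mathbb P\bigl((S,V')\in D\bigr).
$$

The vector $(\Gamma^{-1/2}S,\sqrt n\,V')=n^{-1/2}\sum_i(\Gamma^{-1/2}\xi_i,\ \eta_{ij}+s_i)$ has covariance

$$
M=\begin{pmatrix}I_p&c\\c^\top&1+\sigma^2\end{pmatrix},\qquad \|c\|^2\le\sigma^2=n\operatorname{Var}V\le L^{2/3}.
$$

Thus $\det M=1+\sigma^2-\|c\|^2\ge1$ and $\operatorname{tr}M\le C$, which gives $\|M^{-1}\|\le C$.

**Step 2: Gaussian approximation.** The indicator of $D$ equals $\mathbf 1_{D_1}+\mathbf 1_{D_2}-\mathbf 1_{D_3}$ for the convex sets

$$
D_1=\{v\ge0,\ \|u\|\le z+zv\},\quad D_2=\{v<0,\ \|u\|\le z-zv\},\quad D_3=\{\|u\|+z|v|<z\}.
$$

By Step 1 and Theorem B.1, replacing $(S,V')$ with a centred Gaussian vector of the same covariance changes the probability of $D$ by at most $C/\sqrt n$. Write that Gaussian vector as $(HZ,\langle a,Z\rangle)$, where $Z\sim\mathcal N(0,I_{p+1})$, $H$ is a matrix, and $\|a\|^2=\operatorname{Var}V'\le C/n$.

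**Step 3: Polar coordinates.** Write $Z=R\omega$, where $R=\|Z\|$ is independent of the unit vector $\omega$. If $(HZ,\langle a,Z\rangle)\in D$, then $\bigl|R\|H\omega\|-z\bigr|\le zR\|a\|$. Dividing by $zR$ gives

$$
\Bigl|\frac1R-\frac{\|H\omega\|}{z}\Bigr|\le\|a\|.
$$

The density of $1/R$ is proportional to $t^{-p-2}e^{-1/(2t^2)}$, so it is bounded. Given $\omega$, the last event therefore has probability at most $C\|a\|\le C/\sqrt n$. $\qquad\square$

#### A.2.2. Proof of Theorem 3.1

Write $G=G_\Sigma$ and $\mathfrak z=\mathfrak z_n^\flat(\alpha)$. Regarding matrices as lists of their entries, put

$$
\gamma_i=2p\,\bigl(Y_i,\ Y_iY_i^\top-I_p\bigr)\in\mathbb R^{p+p^2},\qquad \varepsilon=\|\bar\gamma\|_\infty,\qquad \Omega=\{\varepsilon\le1/2\}.
$$

The $\gamma_i$ are iid and centred, with $\|\gamma_i\|_\infty\le2pK^2$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le C/n$.

**Step 1: The bootstrap distribution.** Fix a sample in $\Omega$, and let $\hat\Sigma=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. Each entry of

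$$
\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I_p=\frac1n\sum_i(Y_iY_i^\top-I_p)-\bar Y\bar Y^\top
$$

has modulus at most $\frac{\varepsilon}{2p}+(\frac{\varepsilon}{2p})^2\le\frac\varepsilon p$. The operator norm is then at most $\varepsilon$, that is,

$$
(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma. \tag{A.2}
$$

In particular $\|\hat\Sigma^{-1/2}(X_i-\bar X)\|\le\sqrt2\,\|Y_i-\bar Y\|\le3K$.

Since $\sum_i(X_i-\bar X)=0$, formula (3.1) gives, for $\bar w\neq0$,

$$
|\bar w|\,T_n^\flat=\Bigl\|\frac1{\sqrt n}\sum_i(w_i-1)(X_i-\bar X)\Bigr\|.
$$

So Lemma 1 applies under $\mathbb P^\flat$ to $T=T_n^\flat$, with $\xi_i=(w_i-1)(X_i-\bar X)$, $\eta_i=w_i-1$, $\Gamma=\hat\Sigma$ and $L=\kappa(27K^3+1)$. It yields $\sup_z|F_n^\flat(z)-G_{\hat\Sigma}(z)|\le\delta$ for a non-random $\delta=C/\sqrt n$.

By (A.2), for every vector $u$ the norm $\|\hat\Sigma^{1/2}u\|$ lies between $(1-\varepsilon)\|\Sigma^{1/2}u\|$ and $(1+\varepsilon)\|\Sigma^{1/2}u\|$. Hence, on $\Omega$ and for all real $z$,

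$$
G\Bigl(\frac z{1+\varepsilon}\Bigr)-\delta\ \le\ F_n^\flat(z)\ \le\ G\Bigl(\frac z{1-\varepsilon}\Bigr)+\delta. \tag{A.3}
$$

By (3.2), $F_n^\flat(z)\le1-\alpha$ for $z<\mathfrak z$, and $F_n^\flat(z)\ge1-\alpha$ for $z>\mathfrak z$. Letting $z\to\mathfrak z$ from each side, we get on $\Omega$

$$
G\Bigl(\frac{\mathfrak z}{1+\varepsilon}\Bigr)-\delta\ \le\ 1-\alpha\ \le\ G\Bigl(\frac{\mathfrak z}{1-\varepsilon}\Bigr)+\delta. \tag{A.4}
$$

**Step 2: Coverage.** Put $T_\pm=T_n/(1\pm\varepsilon)$ on $\Omega$, and $T_\pm=0$ elsewhere. Apply Lemma 1 under $\mathbb P$ with $\xi_i=X_i$ and $\eta_i=\gamma_i$, so that $\|S\|=T_n$ and $\rho=\varepsilon$. Each of $T_n$, $T_+$ and $T_-$ satisfies (A.1), so each has a distribution function within $C/\sqrt n$ of $G$. Consequently $G(T_+)$ and $G(T_-)$ have distribution functions within $C/\sqrt n$ of the uniform one on $[0,1]$. Now (A.4) gives

$$
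\begin{aligned}
\mathbb P(T_n\le\mathfrak z)&\le\mathbb P\bigl(G(T_+)\le1-\alpha+\delta\bigr)+\mathbb P(\Omega^c)\le1-\alpha+C/\sqrt n,\\
\mathbb P(T_n>\mathfrak z)&\le\mathbb P\bigl(G(T_-)>1-\alpha-\delta\bigr)+\mathbb P(\Omega^c)\le\alpha+C/\sqrt n.
\end{aligned}
$$

The two left-hand sides add up to one, which proves (a).

**Step 3: The high-probability bound.** In polar coordinates on $\mathbb R^p$, we have $\log\|\Sigma^{1/2}Z\|=\log R+\log\|\Sigma^{1/2}\omega\|$. The two terms are independent, and $\log R$ has a bounded density, proportional to $\exp(pt-e^{2t}/2)$. Hence $|G(z/(1\pm\varepsilon))-G(z)|\le C\varepsilon$ on $\Omega$, for all $z$.

Insert this in (A.3) and (A.4), and use $\sup_z|F_n(z)-G(z)|\le C/\sqrt n$ from Step 2. Both suprema in (b) are then at most $C(\varepsilon+n^{-1/2})$ on $\Omega$. Off $\Omega$ the same bound is trivial once $C\ge2$. Finally, Theorem B.2 and a union bound over the $p+p^2$ coordinates give $\varepsilon\le C\sqrt{(1+\mathtt x)/n}$ with probability at least $1-e^{-\mathtt x}$. This proves (b). $\qquad\square$

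## Appendix B. Auxiliary results

**Theorem B.1 (Berry–Esseen bound; Bentkus [3], with the constant of Raič [15, Theorem 1.1]).** *Let $W=\sum_iU_i$ be a sum of independent centred random vectors in $\mathbb R^k$, with invertible covariance $M=\operatorname{Var}W$. For every convex Borel set $D$,*

$$
\bigl|\mathbb P(W\in D)-\mathcal N(0,M)(D)\bigr|\le(42k^{1/4}+16)\sum_i\mathbb E\|M^{-1/2}U_i\|^3 .
$$

Raič states the case $M=I$. The general case follows because invertible linear maps preserve convexity.

**Theorem B.2 (Hoeffding [13]).** *If $U_1,\dots,U_n$ are independent centred real random variables with $|U_i|\le b$, then $\mathbb P(|\bar U|>t)\le2\exp\bigl(-nt^2/(2b^2)\bigr)$ for all $t>0$.*
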